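# A cube root for every slot: online learning with delays when tracking cannot be interrupted

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial online learning with delayed feedback when at most $C$ pending rounds can be tracked. The learner decides whether to track a round before knowing its delay, and she cannot drop it afterwards. As in the classical delayed model, she is notified when the delay of a round has elapsed. We determine the minimax regret up to universal constants, for both full-information and bandit feedback. With $T$ rounds, total delay $T$, and constant numbers of actions and slots, it is of order $T^{(1+3^{-C})/2}$, that is, $T^{2/3}, T^{5/9}, T^{14/27},\dots$ Earlier bounds placed it between $T^{1/2}$ and $T^{2/3}$. We also show that, without notifications, the exponent is strictly larger for every $C\ge2$.

## 1 Introduction

**Motivation.** A clinic owns a few monitoring devices and lends them to some of its patients. It learns the outcome of a treatment only if the patient wears a device, and it gets the device back only when that outcome occurs. A platform that sends some of its decisions to a small team of auditors is in the same position. Each observation ties up a scarce resource for an unknown time.

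Such a learner faces a dilemma. If she tracks few rounds, she learns slowly. If she tracks many, she is likely to pick one with a very long delay, and $C$ such rounds leave her blind. We ask how much this costs, and how much each additional slot is worth.

**Organization and main contributions.** Section 2 presents the model and our main result, a formula for the minimax regret. For $K$ actions and total delay $D\geq T$, set $\kappa=\ln K$ under full information and $\kappa=K$ under bandit feedback. For constant $C$, the minimax regret is of order
$$\sqrt{\kappa D}\,\Big(\frac{T}{\sqrt{\kappa D}}\Big)^{3^{-C}}.$$
Each slot thus takes a cube root of the excess over $\sqrt{\kappa D}$. The complete formula also covers growing $C$, without any logarithmic gap.

Section 3 introduces our tools in the case of one slot. Section 4 gives the optimal algorithm, in which several learners run independently throughout the game and replace one another when blocked. Section 5 gives the matching lower bound. It also shows that notifications matter: with two slots and $D=T$, removing them raises the regret from $T^{5/9}$ to at least $T^{11/19}$. The proofs are in the Appendix.

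**Related work.** With unlimited capacity, the effect of delays is well understood for experts (Weinberger and Ordentlich, 2002; Joulani et al., 2016) and for bandits (Cesa-Bianchi et al., 2019; Zimmert and Seldin, 2020).

The capacity constraint is due to Ryabchenko et al. (2025), the work closest to ours. For $C=\Omega(\log T)$, they obtain nearly tight rates when delays are announced in advance (clairvoyance) or tracked rounds can be dropped (preemption). With neither ability, and with $T$ and $D$ known, their upper bound has leading term $(\kappa TD/C)^{1/3}$. Their lower bound uses fixed delays and is of square-root order. We use their approach of randomized tracking with importance weights, and their analysis of delayed FTRL with weighted losses.

Ryabchenko et al. (2026) introduced expiry notifications under the name *semi-clairvoyance*, and also considered the non-preemptive variant. For online convex optimization with $C=\Omega(\log T)$, they recover the unconstrained rates up to logarithmic factors. Other recent works treat bandit convex optimization (Xiang et al., 2026), conformal risk control (Wang and Simeone, 2026), and a single slot helped by signals on the durations (arXiv:2612.47656). To our knowledge, the minimax exponent without clairvoyance or preemption was not known for any constant $C\ge2$.

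Learning from a random subset of rounds is the subject of label-efficient prediction (Cesa-Bianchi et al., 2005; Audibert and Bubeck, 2010). Our algorithm computes the probability that one of its own resources is unavailable, a device familiar from online allocation (Alaei, 2014). Exponents that converge geometrically to $1/2$ also arise in batched bandits (Perchet et al., 2016; Gao et al., 2019), where the scarce resource is the number of policy updates.

## 2 Model and benchmark

### 2.1 The problem: tracking without preemption

The learner knows the horizon $T$, the number of actions $K\ge2$ and the capacity $C\ge1$. Before the game, an adversary fixes losses $\ell_t\in[0,1]^K$ and delays $d_t\in\{0,\dots,T-t\}$ with $\sum_t d_t\le D$. Round $t$ proceeds as follows.

1. The learner plays $A_t\in[K]$.
2. If she is tracking fewer than $C$ rounds, she may start tracking round $t$.
3. Every round $s$ with $s+d_s=t$ *expires*, and she is notified of this. If $s$ is tracked, its slot is freed and she observes $\ell_s$ (full information) or $\ell_s(A_s)$ (bandit feedback).

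A slot cannot be freed in any other way. The regret is
$$R(T)=\max_{i\in[K]}\mathbb E\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(i)\big),$$
and $R^*_C$ denotes its minimax value.

Let $Q=T/\sqrt{\kappa D}$. We assume throughout that $D\ge T$ and $Q\ge512$. The first condition allows an average delay of one round. The second says that $\sqrt{\kappa D}$ is below the trivial bound $T$ by a constant factor.

At the start of round $t$, the learner knows the backlog $B_t=\{s<t: s+d_s\ge t\}$. Define
$$n_t=|B_t|+1,\qquad u_t=\kappa n_t/T .$$
Since $\sum_t n_t\le T+D\le 2D$, Jensen's inequality gives
$$\sum_{t=1}^T u_t^{a}\le 2TQ^{-2a}\qquad\text{for all }a\in[0,1]. \tag{2.1}$$

### 2.2 The benchmark: unlimited capacity

When every round can be tracked, the minimax regret is of order
$$R^*_\infty\asymp\sqrt{\kappa T}+\sqrt{D\ln K}, \tag{2.2}$$
where $\asymp$ hides universal constants. The first term is the classical rate without delays (for bandits, see Auer et al., 2002). The second is already forced by the constant delay $\lfloor D/T\rfloor$ (Weinberger and Ordentlich, 2002; Cesa-Bianchi et al., 2019). An unconstrained learner can simulate a constrained one, so $R_C^*\ge R_\infty^*$.

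### 2.3 The minimax regret

The critical capacity is $C_0=\lfloor\log_3\log_8Q\rfloor\ge1$. It satisfies $8\le Q^{3^{-C_0}}<512$.

**Theorem 2.1.** *Let $C\le Q^2$. Under either type of feedback,*
$$R_C^*\asymp\sqrt{\kappa T}+\sqrt{D\ln K}+\sqrt{\kappa D}\times\begin{cases}3^{C/2}\,Q^{3^{-C}}&\text{if }C\le C_0,\\[4pt]\sqrt{\dfrac{\ln Q}{C-C_0+1}}&\text{if }C> C_0.\end{cases}$$

The first $C_0\approx\log_3\ln Q$ slots therefore remove the polynomial excess over $\sqrt{\kappa D}$. Under full information, the benchmark is matched up to a constant exactly when $C$ is at least of order $\ln Q$.

## 3 Warm up: a single server

Call round $t$ *congested* if $u_t>1$. By (2.1), there are at most $2\kappa D/T$ congested rounds. We never track them, and we play arbitrarily in them.

A *server* with $k$ slots and exponent $a\in(0,1]$ works as follows. It is *full* in round $t$ if it holds $k$ pending rounds at the start of that round, and *open* otherwise. In each uncongested round, it draws an independent coin $Z_t\in\{0,1\}$ with mean
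$$p_t=\min\Big\{1,\ \frac{k\,a\,u_t^{a}}{6\,n_t}\Big\}. \tag{3.1}$$
If it is open and $Z_t=1$, it *takes* round $t$ and holds it until expiry.

Let $f_t$ be the probability, over the coins, that the server is full in round $t$. This number depends only on the expiries announced before $t$, so the learner can compute it.

**Lemma 3.1.** *In every uncongested round, $f_t\le u_t^a/\sqrt k$.*

The rounds taken by a server are passed, with importance weights, to a *base learner*. She plays the following weighted game with unlimited capacity. Before step $n$ she is told a weight $v_n>0$, and the loss vector of that step lies in $[0,v_n]^K$. Weights, losses and delays are fixed in advance. Let $P_n$ be the set of earlier steps whose feedback is still missing at step $n$.

**Lemma 3.2.** *There is a base learner, which does not need to know the number of steps, whose regret is at most $7\sqrt{\kappa V}+3\sqrt{U\ln K}$, where*
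$$V=\sum_nv_n^2,\qquad U=\sum_n v_n\sum_{r\in P_n}v_r .$$

With one slot and weights $1/p_t$, we have $U=0$. The open rounds then cost about $\sqrt{\kappa\sum_t 1/p_t}\lesssim\sqrt{\kappa D/a}\,Q^{a}$. The full rounds cost $\sum_tf_t\le2\sqrt{\kappa D}\,Q^{1-2a}$. The choice $a=1/3$ balances the two terms, and gives the case $C=1$ of Theorem 4.2 below.

## 4 Several servers

It is natural to switch on a second server only while the first one is full. We instead run all servers during the whole game, with independent coins. Since the adversary is oblivious, the regret of a backup server is then discounted by the probability $W$ that its predecessors are all full. The backup can afford a regret $1/W$ times larger, so it can sample $W^2$ times as often. The probability that it is full together with its predecessors then scales as $W^3$.

Fix a number of servers $m\le C$, and let $k=C-m+1$. Server 1 has $k$ slots, and servers $2,\dots,m$ have one slot each. Server $j$ has exponent
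$$a_j=3^{\,j-1-m}$$
and its own base learner, with a private random seed. We write $Z_{j,t}$, $p_{j,t}$ and $f_{j,t}$ for the quantities of Section 3, and define
$$W_{j,t}=\prod_{i<j}f_{i,t},\qquad w_{j,t}=p_{j,t}+(1-p_{j,t})W_{j,t},\qquad v_{j,t}=\frac{w_{j,t}}{p_{j,t}}. \tag{4.1}$$
For a fixed delay sequence, the quantities in (4.1) are deterministic.

> **Algorithm 1: Independent backups.** Input: $T$, $K$, $C$, $m$.
>
> In a congested round, play arbitrarily and track nothing. In any other round $t$:
>
> 1. Each base learner $j$ draws the action $I_{j,t}$ that she would play if round $t$, with weight $v_{j,t}$, were her next step.
> 2. Each server draws its coin. Round $t$ is tracked if at least one server takes it.
> 3. If some server takes the round, the *leader* is the taker with the largest index. Otherwise, it is the open server with the smallest index.
> 4. Play the leader's action, or an arbitrary action if all servers are full.
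> 5. If the leader $j$ took the round, then $t$ becomes a step of base learner $j$, with loss $v_{j,t}\ell_t$. She receives its feedback when it expires. The other base learners ignore the round.

A round is tracked only if some server has a free slot, so the capacity is respected. A base learner only uses rounds in which her own action was played, so bandit feedback is enough.

The next identity is the core of the analysis. It equates the regret of a server on the rounds that it leads with the weighted regret of its base learner.

**Lemma 4.1.** *For every uncongested round $t$, server $j$ and action $i$,*
$$\mathbb E\big[\mathbb 1(j\text{ leads }t)\,(\ell_t(I_{j,t})-\ell_t(i))\big]=\mathbb E\big[\mathbb 1(t\text{ is a step of }j)\,v_{j,t}\,(\ell_t(I_{j,t})-\ell_t(i))\big].$$

**Theorem 4.2.** *For a universal constant $c_1$ and every $m\le C$, the regret of Algorithm 1 satisfies*
$$R(T)\le c_1\Big(\sqrt{\kappa T}+\sqrt{D\ln K}+\sqrt{\frac{3^m\kappa D}{k}}\;Q^{3^{-m}}+\frac{\kappa D}{T}\Big).$$

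*Remark 4.3.* The algorithm does not use $D$, which only enters the best choice of $m$. For constant capacity one takes $m=C$, and the optimal rate is attained without knowing the total delay.

*Remark 4.4.* A server with one slot satisfies $f_{j,t}=\sum_{s\in B_t}p_{j,s}(1-f_{j,s})$, with $p_{j,s}=0$ in congested rounds. For $m=C$, all weights are thus maintained in amortized time $O(C)$ per round. For $k>1$, the probability $f_{1,t}$ is still computable, but we make no claim of efficiency.

## 5 Lower bounds

A *stochastic environment with best action $i$* is defined as follows. Delays and gaps $\varepsilon_t\in[0,1/4]$ are drawn before the game. Given them, the losses are independent Bernoulli variables, with mean $1/2-\varepsilon_t$ for action $i$ and $1/2$ for the others. The *pseudo-regret* is $\mathbb E\sum_t\varepsilon_t\mathbb 1(A_t\ne i)$. If the total delay never exceeds $D$, the pseudo-regret is at most the worst-case regret of the learner.

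**Theorem 5.1.** *Let $m=\min\{C,C_0\}$ and $k=C-m+1$. For every learner with capacity $C$, there is a stochastic environment whose total delay never exceeds $D$ and in which her pseudo-regret is at least*
$$2^{-24}\sqrt{\frac{3^m\kappa D}{k}}\;Q^{3^{-m}}.$$

The construction scatters *traps*, which are rounds with very long delays. Their density is proportional to the information carried by a sample, so the learner cannot learn without risking a slot. If she loses one, she must still learn on that rare event, at a coarser precision, and so she risks another.

We now remove the notifications, so that the learner finds out about $d_s$ only by tracking $s$. This is the non-clairvoyant, non-preemptive framework of Ryabchenko et al. (2025). Theorem 5.1 still applies, and shows that their upper bound is optimal for $C=1$. With one slot, notifications therefore do not change the rate when $D$ is known. With more slots, they do.

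**Theorem 5.2.** *Let $K=2$ and $C\ge2$, and suppose that $T/\sqrt D$ exceeds a constant depending only on $C$. Without notifications, every learner has worst-case regret at least*
$$c_2\sqrt D\,\Big(\frac T{\sqrt D}\Big)^{\frac{3}{5\cdot3^{C-1}+4}},$$
*where $c_2>0$ is universal. This exponent is strictly larger than $3^{-C}$.*

## 6 Conclusion

We determined the minimax regret of delayed learning with a limited number of slots, when tracking cannot be interrupted and expiries are notified. The optimal algorithm keeps its backup learners training at all times, and the lower bound shows that it gets the most out of each slot.

Two questions remain. Without notifications, our lower bound for $C\ge2$ has no matching upper bound, so the exact exponent is still open there. We have also left aside budgets $D<T$, in which most rounds have no delay at all.

# Appendix

## A Proofs of Section 3

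**Proof of Lemma 3.1.** Let $s$ be the $i$-th smallest element of $B_t$. The $i-1$ smaller elements belong to $B_s$, so $n_s\ge i$. Since $a\le1$,
$$\sum_{s\in B_t}p_s\le\frac k6\Big(\frac\kappa T\Big)^a\sum_{i=1}^{|B_t|}a\,i^{a-1}\le\frac k6\,u_t^a .$$
If the server is full, then at least $k$ of the independent coins $(Z_s)_{s\in B_t}$ equal one. A union bound, together with $k!\ge(k/e)^k$ and $u_t\le1$, gives
$$f_t\le\frac1{k!}\Big(\sum_{s\in B_t}p_s\Big)^k\le\Big(\frac{u_t^a}2\Big)^k\le\frac{u_t^a}{\sqrt k}.\qquad\blacksquare$$

**Proof of Lemma 3.2.** We use Theorem 2.1 of Ryabchenko et al. (2025), which extends the analysis of Zimmert and Seldin (2020) to the weighted game. For deterministic non-increasing learning rates $(\alpha_n)$ and $(\beta_n)$, it bounds the regret of delayed FTRL over $N$ steps by
$$\sum_n\Big(\sqrt K\alpha_nv_n^2+\beta_nv_n\sum_{r\in P_n}v_r\Big)+\frac{2\sqrt K}{\alpha_N}+\frac{\ln K}{\beta_N}$$
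under bandit feedback, and by
$$\sum_n\beta_n\Big(v_n^2+v_n\sum_{r\in P_n}v_r\Big)+\frac{\ln K}{\beta_N}$$
under full information.

Let $V_n$ and $U_n$ be the partial sums of $V$ and $U$ up to step $n$. Take $\alpha_n=V_n^{-1/2}$ and $\beta_n=\sqrt{\ln K/(V_n+U_n)}$. These rates are known before step $n$. They are deterministic because weights and delays are fixed in advance.

We apply the inequality $\sum_n x_n/\sqrt{x_1+\dots+x_n}\le2\sqrt{\sum_nx_n}$. The full-information bound is then at most $3\sqrt{(V+U)\ln K}$, and the bandit bound is at most this plus $4\sqrt{KV}$. The claim follows since $\ln K\le\kappa$. $\blacksquare$

## B Proofs of Section 4

**Proof of Lemma 4.1.** Whether a server is open depends only on its own past coins and on the delays. Whether a round is a step of base learner $j$ depends only on servers $j,\dots,m$. Hence $I_{j,t}$ is a function of her seed and of the coins $(Z_{l,s})_{l\ge j,\,s<t}$.

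Let $\mathcal G$ be the $\sigma$-field generated by these variables and by $(Z_{l,t})_{l>j}$. Let $\chi$ indicate that server $j$ is open and that no server $l>j$ takes round $t$. Both $\chi$ and $I_{j,t}$ are $\mathcal G$-measurable, and
$$\mathbb 1(t\text{ is a step of }j)=\chi Z_{j,t},$$
$$\mathbb 1(j\text{ leads }t)=\chi\big(Z_{j,t}+(1-Z_{j,t})\,\mathbb 1(\text{servers }1,\dots,j-1\text{ are full})\big).$$
The coin $Z_{j,t}$ and the states of servers $1,\dots,j-1$ are mutually independent, and independent of $\mathcal G$. Given $\mathcal G$, the two indicators therefore have means $\chi p_{j,t}$ and $\chi w_{j,t}$. The lemma follows from $w_{j,t}=p_{j,t}v_{j,t}$. $\blacksquare$

**Proof of Theorem 4.2.** The congested rounds cost at most $2\kappa D/T$. All sums below run over uncongested rounds.

Write $a=a_1=3^{-m}$ and $a_{m+1}=1$. Since $\sum_{i<j}a_i=(a_j-a)/2$, Lemma 3.1 gives
$$W_{j,t}\le k^{-1/2}\,u_t^{(a_j-a)/2}\qquad\text{for }2\le j\le m+1. \tag{B.1}$$

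*Rounds without a leader.* By independence, all servers are full with probability $W_{m+1,t}$. By (B.1) and (2.1), these rounds cost at most
$$2k^{-1/2}\,TQ^{-(1-a)}=2\sqrt{\kappa D/k}\;Q^a .$$

*Rounds led by server $j$.* Condition on all the coins. The steps of base learner $j$ are then fixed, and so are their weights, losses and delays. Her draws in other rounds do not change her state, so Lemma 3.2 applies to her. Let $V^{(j)}$ and $U^{(j)}$ be the corresponding sums. By Lemma 4.1 and Jensen's inequality, the rounds led by $j$ cost at most
$$7\sqrt{\kappa\,\mathbb EV^{(j)}}+3\sqrt{\mathbb EU^{(j)}\ln K}. \tag{B.2}$$

A server with one slot is full while one of its steps is pending, so $U^{(j)}=0$ for $j\ge2$. For the first server, $w_{1,t}=1$, and therefore
$$\mathbb EU^{(1)}\le\sum_t\sum_{s\in B_t}\mathbb E\Big[\frac{Z_{1,s}Z_{1,t}}{p_{1,s}\,p_{1,t}}\Big]\le D .$$

Next, $\mathbb EV^{(j)}\le\sum_tp_{j,t}v_{j,t}^2=\sum_t w_{j,t}^2/p_{j,t}$. For $j=1$, definition (3.1) gives
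$$\frac{w_{1,t}^2}{p_{1,t}}\le1+\frac{6\,n_tu_t^{-a}}{k\,a_1}.$$
For $j\ge2$, we have $p_{j,t}=a_ju_t^{a_j}/(6n_t)\le a_j$, and (B.1) gives
$$\frac{w_{j,t}^2}{p_{j,t}}\le2p_{j,t}+\frac{2W_{j,t}^2}{p_{j,t}}\le2a_j+\frac{12\,n_tu_t^{-a}}{k\,a_j}.$$
By (2.1), $\kappa\sum_tn_tu_t^{-a}=T\sum_tu_t^{1-a}\le2\kappa DQ^{2a}$. Consequently,
$$\sum_{j=1}^m\sqrt{\kappa\,\mathbb EV^{(j)}}\le\sqrt{\kappa T}\Big(1+\sum_{j=2}^m\sqrt{2a_j}\Big)+\sqrt{\frac{24\kappa D}k}\;Q^a\sum_{j=1}^ma_j^{-1/2}.$$
Both sums on the right are geometric. The first is at most $2$, and the second is at most $3\cdot3^{m/2}$. Summing (B.2) over $j$ completes the proof. $\blacksquare$

## C Proofs of Section 5

### C.1 Proof of Theorem 5.1

**Epochs and stages.** Let $H$ and $\Delta$ be the largest powers of two not exceeding $T/3^m$ and $D/3^m$, respectively. Then $\Delta\ge H$. Only the first $H$ rounds have nonzero gaps or delays.

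Let $J=(3^m-1)/2$. We split these $H$ rounds into consecutive epochs $e=1,\dots,J$ of lengths $h_e=H2^{-e}$, followed by $h_J$ *final* rounds. We group the epochs into $m$ consecutive stages, where stage $j$ contains $J_j=3^{m-j}$ epochs.

Define $z$ by $z^{3^m}=h_J/\sqrt{\kappa\Delta}$. Using $H\ge T/(2\cdot3^m)$, $\Delta\le D/3^m$ and $2\cdot3^m\le2^{3^m}$, we get
$$z^{3^m}\ge2^{-J-1}3^{-m/2}Q\ge2^{-3^m}Q .$$
Since $m\le C_0$, it follows that
$$z\ge\tfrac12Q^{3^{-m}}\ge4. \tag{C.1}$$
In particular, $h_J^2\ge\Delta$. Epoch $e$ can thus be split into $\Delta/h_e$ cells of $h_e^2/\Delta$ consecutive rounds, and both numbers are positive integers.

**Delays.** A round in a cell is *exposed* if no earlier round of that cell is a trap. An exposed round of epoch $e$ is a trap with probability $\Delta/(4h_e^2)$, using fresh randomness. Traps expire in round $H$, and all other rounds have delay zero.

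Let $q_t$ be the conditional probability that $t$ is a trap given the past. It equals $\Delta/(4h_e^2)$ if $t$ is exposed, and zero otherwise. By a union bound, each round of a cell is exposed with probability at least $3/4$, whatever happened before that cell.

A cell contains at most one trap, and a trap of epoch $e$ has delay at most $2h_e$. The total delay is therefore at most $2J\Delta\le D$.

**Losses.** Under the reference law $\mathbb P_0$, all gaps are zero. Let $j\le m$, $0<g\le h_J/4$ and $i\in[K]$. The environment $(j,g,i)$ has best action $i$. Its gap is $g/h_e$ on the exposed rounds of each epoch $e$ of stage $j$, and zero elsewhere. In stage $j$, it thus satisfies
$$\varepsilon_t^2=4g^2q_t/\Delta. \tag{C.2}$$

Let the *risk* $\Lambda_j$ be the sum of $q_t$ over the rounds of stage $j$ that the learner tracks. Let $N_j$ be the number of traps among these rounds. In the next two lemmas, $E$ is an event of positive probability determined before stage $j$.

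**Lemma C.1.** *Let $y=2^{-14}\kappa\Delta/g^2$. If $\mathbb P_0(\Lambda_j\le y\mid E)\ge1/2$, then for some $i$ the pseudo-regret in environment $(j,g,i)$ is at least $\mathbb P_0(E)J_jg/16$.*

*Proof.* Consider the transcript formed by the learner's seed, her decisions, the trap indicators, and the feedback of every tracked round, recorded without delay. Let $\mathbb P_i$ be its law in environment $(j,g,i)$. All these laws agree with $\mathbb P_0$ before stage $j$. We work conditionally on $E$.

At the end of stage $j$, the likelihood ratio $d\mathbb P_i/d\mathbb P_0$ is a product of factors $1\pm2\varepsilon_t$, one for each tracked round that records the loss of $i$. Let $L_i$ be the same product, restricted to the rounds at which the running risk, including the current round, is at most $y$. Whether a round is included is decided before its losses are drawn. On $\{\Lambda_j\le y\}$, the variable $L_i$ equals the likelihood ratio. By (C.2), the included rounds satisfy $\sum4\varepsilon_t^2\le\gamma\kappa$, where $\gamma=2^{-10}$.

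We claim that every random action $A$ satisfies
$$\mathbb E_0\Big|\frac1K\sum_{i\ne A}(L_i-1)\Big|\le2\sqrt\gamma=\frac1{16}. \tag{C.3}$$

Under full information, the factors of different actions are conditionally independent, with mean $1$ and second moment $1+4\varepsilon_t^2$. So the variables $L_i-1$ are centered and uncorrelated, with variance at most $K^\gamma-1\le\gamma K$. Both $|\sum_i(L_i-1)|$ and $\max_i|L_i-1|$ then have mean at most $K\sqrt\gamma$, which gives (C.3).

Under bandit feedback, an included round contributes to only one of the $L_i$. Its conditional expected contribution to $-\ln L_i$ is $-\frac12\ln(1-4\varepsilon_t^2)\le4\varepsilon_t^2$. Hence $\sum_i\mathbb E_0[-\ln L_i]\le\gamma K$. Each $L_i$ is a probability density, so Pinsker's and Jensen's inequalities give $\frac1K\sum_i\mathbb E_0|L_i-1|\le\sqrt{2\gamma}$. This proves (C.3) again.

For $t$ in stage $j$, let $S_t=\{\Lambda_j\le y,\ t\text{ is exposed}\}$, so that $\mathbb P_0(S_t)\ge1/4$. Then
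$$\frac1K\sum_i\mathbb P_i(S_t,\,A_t\ne i)=\mathbb E_0\Big[\mathbb 1_{S_t}\frac1K\sum_{i\ne A_t}L_i\Big]\ge\frac14\cdot\frac{K-1}K-\frac1{16}\ge\frac1{16}.$$
Multiply by $g/h_e$ and sum over the rounds of the stage. Given $E$, the pseudo-regret averaged over $i$ is at least $J_jg/16$. The contribution of the complement of $E$ is nonnegative. $\blacksquare$

**Lemma C.2.** *Suppose that $\mathbb P_0(\Lambda_j>y\mid E)\ge1/2$. If $y\le1$, then $\mathbb P_0(N_j\ge1\mid E)\ge y/4$. If $y\ge4k$, then $\mathbb P_0(N_j\ge k\mid E)\ge1/4$.*

*Proof.* We work conditionally on $E$. Given the past and the decision to track round $t$, that round is a trap with probability $q_t$. So $\pi=\mathbb P_0(N_j\ge1)$ equals the expected risk accumulated in the stage up to and including the first tracked trap. It follows that
$$\pi\ge y\,\mathbb P_0(\Lambda_j>y,\ N_j=0)\ge y\,(1/2-\pi),$$
which gives the first claim.

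Since $(1-q/2)e^{q/2}\le1$, the running value of $2^{-N_j}e^{\Lambda_j/2}$ is a supermartingale. For $y\ge4k$, Markov's inequality gives $\mathbb P_0(N_j<k,\ \Lambda_j>y)\le2^{k-1}e^{-2k}\le1/4$. This proves the second claim. $\blacksquare$

**Proof of Theorem 5.1.** For $j=1,\dots,m+1$, let
$$g_j=2^{-9}\sqrt{\kappa\Delta}\;z^{3^{j-1}},\qquad y_j=2^{-14}\kappa\Delta/g_j^2=16\,z^{-2\cdot3^{j-1}}.$$
Then $g_j\le g_{m+1}=2^{-9}h_J$, and $y_j\le1$ by (C.1). Moreover, $g_{j+1}=16g_j/y_j$. With the convention $J_{m+1}=1/3$, this yields
$$\frac{y_j}4\,J_{j+1}\,g_{j+1}\ge J_j\,g_j\qquad\text{for }j\le m. \tag{C.4}$$

Let $g'=g_1$ if $k=1$, and $g'=2^{-8}\sqrt{\kappa\Delta/k}$ otherwise. In both cases $g'\le g_1$. Set $R=J_1g'/16$. Suppose, for a contradiction, that the pseudo-regret is below $R$ in every stochastic environment with the above delays.

Let $E_j$ be the event that at least $k+j-1$ traps have been tracked by the end of stage $j$, and let $\pi_j=\mathbb P_0(E_j)$. We show by induction that
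$$\pi_j\,J_{j+1}\,g_{j+1}\ge16R\qquad\text{for }j=1,\dots,m. \tag{C.5}$$

For $j=1$, apply Lemma C.1 with $g=g'$ and the sure event. It forces $\mathbb P_0(\Lambda_1>y)\ge1/2$, where $y=y_1$ if $k=1$ and $y=4k$ otherwise. In both cases, Lemma C.2 gives $\pi_1\ge y_1/4$. Then (C.5) follows from (C.4).

Now assume (C.5) for $j-1$. Lemma C.1, with $g=g_j$ and $E=E_{j-1}$, forces $\mathbb P_0(\Lambda_j>y_j\mid E_{j-1})\ge1/2$. Lemma C.2 gives $\pi_j\ge\pi_{j-1}y_j/4$, and (C.4) completes the induction.

On $E_m$, all $C=k+m-1$ slots hold traps until the end of round $H$. Consider the environment with best action $i$ whose gap is $1/4$ on the $h_J$ final rounds and zero elsewhere. On $E_m$, the learner receives no feedback before playing these rounds, so the law of her actions does not depend on $i$. Averaged over $i$, her pseudo-regret is at least $\pi_mh_J/8$. By (C.5), this exceeds $R$, which is a contradiction.

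It remains to bound $R$, using $\Delta\ge D/(2\cdot3^m)$. If $k=1$, then (C.1) gives $R\ge2^{-17}\sqrt{3^m\kappa D}\,Q^{3^{-m}}$. If $k\ge2$, then $R\ge2^{-15}\sqrt{3^m\kappa D/k}$, and $Q^{3^{-m}}<2^9$ because $m=C_0$. $\blacksquare$

### C.2 Proof of Theorem 5.2

It suffices to treat full information. We first build a test that forces the learner to sample heavily in a fair share of the blocks. We then hide traps in a random block.

**Parameters.** Let $\rho\le1/2$ be a small universal constant, and set
$$r=\Big\lfloor\rho\,(T/\sqrt D)^{1/(5\cdot3^{C-1}+4)}\Big\rfloor .$$
We have $r\ge5$ when $T/\sqrt D$ is large enough. Define
$$x=\frac1r,\qquad\lambda=r^4,\qquad\tau=\Big\lfloor\frac T{\lambda+1}\Big\rfloor,\qquad\mu=\Big\lfloor\frac D{4\tau}\Big\rfloor\ge1,\qquad\sigma=\sqrt{\mu/\tau}.$$
Since $\tau\ge T/(4r^4)$, we have
$$\tau/\sqrt D\ge(r/\rho)^{5\cdot3^{C-1}},\qquad\sqrt{D/8}\le\sigma\tau\le\sqrt D/2,\qquad\sigma\le1/2. \tag{C.6}$$
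We cut time into blocks of $\tau$ rounds and label the two actions $\pm1$. Unspecified losses and delays are zero.

**The test.** Draw a uniform sign $\theta$. Given $\theta$, draw independent signs $\xi_1,\dots,\xi_\lambda$ with mean $\theta x$. In block $b\le\lambda$, draw conditionally independent signs $Y_t$ with mean $\sigma\xi_b$, and set $\ell_t(i)=(1-iY_t)/2$. Let $\nu_b$ be the number of rounds of block $b$ that the learner tracks, and define
$$\varphi_b=\mathbb E\min\{1,\sigma^2\nu_b\},\qquad\varphi=\frac1\lambda\sum_{b=1}^\lambda\varphi_b .$$

Let $M_{b,t}$ be the mean of $\xi_b$ given $\theta$, the learner's seed and her observations before round $t$. This martingale starts at $\theta x$. It moves only when a sign $Y$ of block $b$ is observed, and then goes from $M$ to $(M+\sigma Y)/(1+\sigma MY)$. This is a change of at most $2\sigma$. Stopping the martingale after $\lfloor\sigma^{-2}\rfloor$ observations gives, for every $t$,
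$$\mathbb E(M_{b,t}-\theta x)^2\le4\sigma^2\,\mathbb E\min\{\nu_b,\sigma^{-2}\}+4\,\mathbb P(\sigma^2\nu_b>1)\le8\varphi_b .$$
For $t$ in block $b$, it follows that
$$\mathbb E[A_tY_t]=\sigma\,\mathbb E[A_tM_{b,t}]\le\sigma\big(x\,\mathbb E[A_t\theta]+\sqrt{8\varphi_b}\big). \tag{C.7}$$

**Case 1: $\varphi\le x^2/400$.** Let $\mathbb P_\theta$ be the law of the learner's transcript given $\theta$, and let $M_b$ be the final value of $M_{b,t}$. Block $b$ contributes to $d\mathbb P_{-\theta}/d\mathbb P_\theta$ the posterior mean of $(1-\theta x\xi_b)/(1+\theta x\xi_b)$. This factor equals $1+\eta_b$, where
$$\eta_b=-\frac{2\theta x\,(M_b-\theta x)}{1-x^2}.$$
The variable $\eta_b$ is centered under $\mathbb P_\theta$, and $|\eta_b|\le1/2$ because $x\le1/5$. Using $-\ln(1+\eta)\le-\eta+\eta^2$, we obtain
$$\frac12\sum_{\theta=\pm1}\mathrm{KL}(\mathbb P_\theta,\mathbb P_{-\theta})\le\sum_b\mathbb E\,\eta_b^2\le40x^2\lambda\varphi\le\frac1{10}.$$
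Pinsker's inequality then gives $\mathbb E[A_t\theta]\le\mathrm{TV}(\mathbb P_1,\mathbb P_{-1})\le1/4$. We also have $\sqrt{8\varphi}\le x/4$. By (C.7) and Jensen's inequality, the regret against action $\theta$ is
$$\frac12\sum_{t\le\lambda\tau}\mathbb E[(\theta-A_t)Y_t]\ge\frac{x\lambda\sigma\tau}4 .$$

**Case 2: $\varphi>x^2/400$.** Draw $b$ uniformly in $[\lambda]$, and use the losses of the test in blocks $1,\dots,b$ only. Turn a uniformly random set of $\mu$ rounds of block $b$ into traps that expire at the end of block $b+1$. Their total delay is at most $2\tau\mu\le D/2$.

Let $E$ be the event that the learner tracks one of these traps. Without notifications, she behaves exactly as in the test until this happens. A fixed set of $\nu$ rounds avoids the traps with probability at most $(1-\sigma^2)^\nu$. Hence
$$\mathbb P(E)\ge\frac1\lambda\sum_b\mathbb E\big[1-e^{-\sigma^2\nu_b}\big]\ge\frac\varphi2 .$$

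Given $E$, the learner acts in block $b+1$ as a randomized learner with horizon $\tau$ and capacity $C-1$. We apply Theorem 5.1 to this learner with delay budget $D/2\ge\tau$. By (C.6), the critical capacity of that game is at least $C-1$. We obtain a stochastic environment, with a deterministic best action $i$, in which her pseudo-regret is at least
$$c\sqrt D\,(\tau/\sqrt D)^{3^{1-C}}\ge c\sqrt D\,(r/\rho)^5\ge1100\,\lambda\sigma\tau/x .$$
Here $c$ is universal, and the last inequality holds for $\rho$ small enough.

We run this environment in block $b+1$, with fresh randomness. The total delay is then at most $D$. Outside $E$, the pseudo-regret of that block is nonnegative. So block $b+1$ contributes at least $550\,\varphi\lambda\sigma\tau/x$ to the regret against $i$.

In the first $b$ blocks, $\mathbb E[iY_t]=0$, so the regret against $i$ is $-\frac12\mathbb E\sum_tA_tY_t$. The blocks before $b$ obey (C.7). Block $b$ contributes at most $\sigma\tau\le x\lambda\sigma\tau$ to $\mathbb E\sum_tA_tY_t$. Since $\varphi>x^2/400$, this gives
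$$\mathbb E\sum_{t\le b\tau}A_tY_t\le\lambda\sigma\tau\big(2x+\sqrt{8\varphi}\big)\le900\,\varphi\lambda\sigma\tau/x .$$
The total regret is thus at least $100\,\varphi\lambda\sigma\tau/x\ge x\lambda\sigma\tau/4$.

In both cases, a random oblivious instance forces regret at least $x\lambda\sigma\tau/4\ge r^3\sqrt D/12$, and so some deterministic instance does too. The definition of $r$ gives the stated bound. Finally, $3/(5\cdot3^{C-1}+4)>3^{-C}$ is equivalent to $3^{C-1}>1$. $\blacksquare$

## D Proof of Theorem 2.1

Take $m=\min\{C,C_0\}$ and $k=C-m+1$. Since $k\le Q^2$, we have $\kappa D/T=\sqrt{\kappa D}/Q\le\sqrt{\kappa D/k}$. The last term of Theorem 4.2 is therefore dominated by the third. Combining Theorem 4.2, Theorem 5.1 and (2.2), we obtain
$$R_C^*\asymp\sqrt{\kappa T}+\sqrt{D\ln K}+\sqrt{\frac{3^m\kappa D}k}\;Q^{3^{-m}}.$$
If $C\le C_0$, then $m=C$ and $k=1$, which gives the first case. If $C>C_0$, then $3^m\asymp\ln Q$ and $8\le Q^{3^{-m}}<512$, which gives the second. $\blacksquare$
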